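# A Layer-Cake Proof of the Randomized Smoothing Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the $\ell_2$ robustness guarantee of Cohen, Rosenfeld and Kolter for classifiers smoothed with Gaussian noise. Earlier proofs solve a constrained optimization problem over base classifiers, using the Neyman–Pearson lemma, a sharp gradient bound, duality, or a change of variables. We instead write the shifted Gaussian as a superposition of restrictions of the original Gaussian to half-spaces. On each half-space, the only estimate needed is $P(E\cap F)\le\min\{P(E),P(F)\}$. The argument covers any number of classes, random base classifiers, and probability bounds equal to 0 or 1.

## 1. Introduction

A smoothed classifier labels an input by a plurality vote over noisy copies of it. Cohen et al. (2019) determined how far an adversary must move the input to overturn this vote, given only bounds on the vote shares. Their radius is the standard certificate for Gaussian smoothing.

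The whole difficulty is to bound how much probability an arbitrary event can gain when a Gaussian is shifted by $\delta$. Our proof uses one fact: *the shifted Gaussian is a stack of truncated copies of the unshifted one*. Each layer of the stack is the unshifted Gaussian restricted to a half-space facing in the direction $\delta$.

An event of probability at most $p$ can take no more than $p$ from any layer, and no more than the entire layer. A parallel half-space of probability $p$ takes exactly the smaller of these two amounts, from every layer at once. Summing over the layers gives the sharp bound.

## 2. Related Work

**Proofs of the guarantee.** Lecuyer et al. (2019) and Li et al. (2019) gave the first certificates for smoothing. Cohen et al. (2019) obtained the sharp radius from the Neyman–Pearson lemma. Salman et al. (2019) and Levine et al. (2019) recast it as a Lipschitz property, and Zhang et al. (2020) recovered it by Lagrangian duality. Levine et al. (2020, Appendix A.1) gave a simplified proof by reduction to one dimension. That proof and the one by Salman et al. are the simplest we know of. Recent accounts still use the Lipschitz property (Brau et al., 2026) or likelihood-ratio thresholding (Zargarbashi et al., 2026).

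**Shift inequalities.** Lemma 3 below is a known statement, which we prove from scratch. For subsets of $\mathbb R^d$ it is the Gaussian shift inequality of Kuelbs and Li (1998); see also Bobkov (1999). In statistical terms, it bounds the power of a test between two Gaussian means.

**Rearrangement.** Slicing a function into its level sets and bounding each intersection by the smaller set is a classical device. It is the usual proof of the Hardy–Littlewood rearrangement inequality (Lieb and Loss, 2001, Theorems 1.13 and 3.4), and we borrow it from there. Our contribution is its use to prove the smoothing guarantee, which we have not seen elsewhere.

## 3. Randomized smoothing

Let $f$ be a measurable classifier from $\mathbb R^d$ to a set of classes $\mathcal Y$. It may be random, meaning that $f(z)$ is drawn from a distribution depending measurably on $z$. For $\sigma>0$, the smoothed classifier is

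$$
g(x)=\arg\max_{c\in\mathcal Y}\ \mathbb P(f(x+\varepsilon)=c),\qquad \varepsilon\sim\mathcal N(0,\sigma^2I).
$$

We regard the standard normal CDF $\Phi$ as an increasing bijection from $[-\infty,\infty]$ to $[0,1]$.

### 3.1 Robustness guarantee

**Theorem 1** (Cohen et al., 2019)**.** *Let $f$ be deterministic or random. Suppose that $x\in\mathbb R^d$, $c_A\in\mathcal Y$ and $\underline{p_A},\overline{p_B}\in[0,1]$ satisfy*

$$
\mathbb P(f(x+\varepsilon)=c_A)\ \ge\ \underline{p_A}\ \ge\ \overline{p_B}\ \ge\ \max_{c\ne c_A}\mathbb P(f(x+\varepsilon)=c).\tag{1}
$$

*Then $g(x+\delta)=c_A$ whenever*

$$
\|\delta\|_2<R:=\frac\sigma2\left(\Phi^{-1}(\underline{p_A})-\Phi^{-1}(\overline{p_B})\right).
$$

Two comments on the statement:

- The conclusion includes that $c_A$ is the unique maximizer at $x+\delta$.
- The radius may be infinite. If $\underline{p_A}=\overline{p_B}\in\{0,1\}$, the formula is indeterminate and we set $R=0$.

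The radius cannot be enlarged, provided that there are enough classes.

**Theorem 2** (after Cohen et al., 2019)**.** *Suppose that $\mathcal Y$ has at least $K\ge2$ classes, that $\underline{p_A}\ge\overline{p_B}$, and that*

$$
\underline{p_A}+\overline{p_B}\ \le\ 1\ \le\ \underline{p_A}+(K-1)\overline{p_B}.\tag{2}
$$

*For every $\delta$ with $\|\delta\|_2>R$, some $f$ satisfying (1) has $g(x+\delta)\ne c_A$.*

The original statement leaves the supply of classes implicit, but some such condition is needed. With two classes, $\underline{p_A}=0.6$ and $\overline{p_B}=0.1$ give $R\approx0.77\sigma$. Yet these bounds force $c_A$ to have probability at least $0.9$, so Theorem 1 certifies about $1.28\sigma$.

Appendix A contains the complete proofs. The two-class case shows the idea.

*Proof sketch for two classes.* Suppose that the rival class has probability at most $\Phi(-a)$ at $x$. Let $H$ be the half-space that begins at distance $\sigma a$ from $x$ in the direction $\delta$, so that $H$ has probability $\Phi(-a)$. Each layer of the shifted Gaussian either lies inside $H$ or contains $H$. In the first case $H$ takes the entire layer, and in the second it takes $\Phi(-a)$. The rival cannot take more in either case. Its probability at $x+\delta$ is therefore at most that of $H$, which is below $\frac12$ as long as $\|\delta\|_2<\sigma a$.

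## 4. Comparison to earlier proofs

Each proof establishes a form of Lemma 3, from which Theorem 1 follows in a few lines. They differ in what it takes to get there.

| Proof | Preparation | Key step | Completion |
|---|---|---|---|
| Cohen et al. (2019) | Density ratio | Neyman–Pearson lemma: choose a threshold, split the integrals, cancel, and recombine | Half-space probabilities |
| Salman et al. (2019) | Differentiate the Gaussian convolution and $\Phi^{-1}$ | Maximize a Gaussian first moment over functions of given mean | Evaluate the maximum and integrate the gradient bound |
| Zhang et al. (2020) | Form a Lagrangian | Minimize over functions for each multiplier | Evaluate the dual and optimize the multiplier |
| Levine et al. (2020) | Integrate out $d-1$ coordinates and change variables by $\Phi$ | Minimize a weighted integral over functions of given mean | Evaluate the minimum |
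| This paper | Density ratio | $P(E\cap F)\le\min\{P(E),P(F)\}$, integrated over layers | Half-space probabilities |

Our argument uses no derivative, multiplier, or change of variables, and all its integrands are nonnegative. It also needs no separate treatment of probabilities 0 and 1, where the Neyman–Pearson threshold degenerates and $\Phi^{-1}$ cannot be differentiated.

The Neyman–Pearson argument can itself be compressed to a similar length. Compared with such a version, the saving is in ingredients rather than lines: one use of Tonelli's theorem replaces the multiplier, the signed cancellation, and the endpoint cases.

## 5. Conclusion

The sharp certificate rests on two properties of Gaussian noise. The density ratio of a shift increases along the direction of the shift, which makes the layers nested. The projection onto that direction is normal, which supplies $\Phi$. Given these, the only estimate required is that an intersection is no more probable than either of the events intersected.

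## Appendix A. Proofs of Theorems 1 and 2

Write $\delta=\sigma ru$, where $r\ge0$ and $u$ is a unit vector. Let $P$ and $Q$ be the laws of the pair $(Z,f(Z))$ when $Z\sim\mathcal N(x,\sigma^2I)$ and $Z\sim\mathcal N(x+\delta,\sigma^2I)$, respectively. The coordinate $W=u^\top(Z-x)/\sigma$ is $\mathcal N(0,1)$ under $P$ and $\mathcal N(r,1)$ under $Q$.

**Lemma 3.** *For every event $E$ and every $t\in[-\infty,\infty]$, if $P(E)\le\Phi(t)$, then $Q(E)\le\Phi(t+r)$.*

*Proof.* Given $Z$, the label $f(Z)$ has the same law under $P$ and $Q$. Hence $dQ/dP$ is the ratio of the two Gaussian densities, $L=e^{rW-r^2/2}$. Since $L=\int_0^\infty\mathbf 1[L>s]\,ds$, Tonelli's theorem gives $Q(F)=\int_0^\infty P(F\cap\{L>s\})\,ds$ for every event $F$.

Let $H=\{W>-t\}$, so that $P(H)=\Phi(t)\ge P(E)$. Because $L$ is a nondecreasing function of $W$, one of $H$ and $\{L>s\}$ contains the other. Therefore

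$$
P(E\cap\{L>s\})\ \le\ \min\{P(H),\,P(L>s)\}\ =\ P(H\cap\{L>s\}).
$$

Integrating over $s$ gives $Q(E)\le Q(H)=\Phi(t+r)$. ∎

**Proof of Theorem 1.** Put $a=\Phi^{-1}(\underline{p_A})$ and $b=\Phi^{-1}(\overline{p_B})$, so that $\|\delta\|_2<R$ gives $b+r<a-r$. Fix $c\ne c_A$. By (1), $P(f(Z)=c)\le\Phi(b)$ and $P(f(Z)\ne c_A)\le\Phi(-a)$. Applying Lemma 3 to these two events,

$$
Q(f(Z)=c)\ \le\ \Phi(b+r)\ <\ \Phi(a-r)\ =\ 1-\Phi(-a+r)\ \le\ Q(f(Z)=c_A).
$$

Thus $c_A$ is the unique most probable class at $x+\delta$. ∎

**Proof of Theorem 2.** We use the construction of Cohen et al., with $a$ and $b$ as above. The first inequality in (2) says that $a\le-b$. Let $f$ equal $c_A$ on $\{W\le a\}$ and a second class $c_B$ on $\{W>-b\}$. These regions have $P$-probabilities $\underline{p_A}$ and $\overline{p_B}$.

By the second inequality in (2), the slab between them has probability at most $(K-2)\overline{p_B}$. If $K=2$, it is empty. Otherwise, cut it into $K-2$ slabs of equal probability and give each a new class. Then (1) holds.

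Finally, $\|\delta\|_2>R$ gives $a-r<b+r$, so

$$
Q(f(Z)=c_A)=\Phi(a-r)<\Phi(b+r)=Q(f(Z)=c_B),
$$

and $g(x+\delta)\ne c_A$. ∎
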